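# Frozen Chains for Off-Policy Evaluation: Polynomial-Time Slate Propensities for Transformer Loggers

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards ignore the order in which a slate was generated, weighting by the unordered slate can reduce the variance of off-policy evaluation exponentially. The required propensity is a sum over $K!$ orders. Computing it exactly takes $\Omega(2^K)$ policy queries even if the policy ignores the order of its earlier picks. We show that both the exponential cost and the restriction on the policy can be removed for the slates a policy actually generates. For every causal softmax transformer of bounded depth, head count and norms, with a catalog of at least $K^2$ items, we estimate the propensity without bias and with mean relative error $\varepsilon$ in $\mathrm{poly}(K,1/\varepsilon)$ forward passes. This gives an unbiased polynomial-time value estimator that matches exact quotient weighting up to a lower-order error. Two lower bounds locate the boundary. Worst-case slates still require exponentially many queries. If the influence of one picked item rises from $1/K$ to $\mathrm{polylog}(K)/K$, no value estimator succeeds with polynomially many samples and queries.

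## 1 Introduction

Recommenders are often compared offline, because testing each candidate on users is costly. Off-policy evaluation (OPE) does this by reweighting logged rewards. For a generative recommender, the readily available weight is the likelihood ratio of the ordered sequence of picks. Its variance can grow exponentially with the slate size $K$, even when the two policies produce almost the same unordered slates.

Xie et al. (2026) remove this variance by passing to the quotient that forgets the order. Their Forward-DP computes the unordered propensity from $2^K-1$ queries, which they prove optimal for exact deterministic computation. It requires *set-sufficiency*: the next pick must not depend on the order of earlier picks. Their measurements show that the transformer recommenders they study violate this condition, so they canonicalize the prefix and thereby change the policy. Efficient quotient weighting for large slates, and for unmodified transformers, is left open.

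This work uses a different property of transformers. Bounded softmax attention dilutes the past: after $t$ picks, each item except the last has an effect of roughly $1/t$ on the logits. These effects can add up and be amplified, so the policy need not be close to any single Markov chain. We prove that it is covered by polynomially many, each obtained by freezing the earlier history at an independent rollout. We then show how to order a given slate under such a chain in polynomial time.

Together these results give a fully polynomial approximation scheme for the propensities of generated slates (Theorem 4), and a polynomial-time replacement for exact forward-flow weighting (Theorem 5). We also prove that the guarantee cannot hold for every slate (Theorem 6), and that the dilution rate is necessary up to logarithmic factors for any OPE method (Theorem 7).

## 2 Problem setup

**Slate OPE.** The catalog is $[M]$ and the slate size is $2\le K\le M$. Given a context $x$, a policy $\mu$ assigns a logit $\ell(a\mid x,h)$ to each item $a$ and each list $h$ of fewer than $K$ items. It generates $\sigma=(\sigma_1,\dots,\sigma_K)$ by repeatedly sampling from the softmax over unpicked items. The propensity of a $K$-set $S$ is
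$$\mu(S\mid x)=\sum_{\sigma\in\mathrm{perm}(S)}\mu(\sigma\mid x).$$

The log holds $N$ independent triples $(x,\sigma,R)$ from a behavior policy $\beta$. Rewards lie in $[0,1]$ and satisfy $\mathbb E[R\mid x,\sigma]=r(x,S)$, where $S$ is the set of entries of $\sigma$. We want the value $V(\pi)$ of a target policy $\pi$. The exact forward-flow estimator is
$$\widehat V_{\rm FF}=\frac1N\sum_{i=1}^N W(x_i,S_i)R_i,\qquad W(x,S)=\frac{\pi(S\mid x)}{\beta(S\mid x)}.$$
We suppress $x$ when it is fixed.

**Access.** A *query* returns $\ell(\cdot\mid h)$ for one list $h$, which may contain repetitions. It corresponds to one forward pass. Real arithmetic, $\exp$, $\log$ and uniform random draws have unit cost.

**Definition (Diluted policy).** Put $b_{it}=i^{-1/4}t^{-3/4}$ for $i\le t$, and $b_{it}=0$ otherwise. A policy is *$L$-diluted* if $|\ell|\le L$ and, for all $i<t<K$, replacing entry $i$ of a list of length $t$ changes every logit by at most $Lb_{it}$.

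Since $b_{it}\ge1/t$, an influence of $L/t$ is allowed. Dependence on the last item and on $t$ is otherwise unrestricted.

**Scope of dilution.** Consider a causal transformer that reads a nonempty context followed by one token per picked item. Initial token vectors may depend arbitrarily on the token and its position. Each layer replaces the vector $v_j$ by a function of $v_j$ and of the head outputs
$$\sum_{k\le j}\mathrm{softmax}_k\big(s_{jk}(v_j,v_k)\big)\,v_k .$$
Logits are read from the last token. Call the network *$\omega$-bounded* if token norms, attention scores and logits are at most $\omega$ in magnitude, and each score, update and logit map is $\omega$-Lipschitz.

**Proposition 1 (Transformers are diluted).** *An $\omega$-bounded causal transformer is $L$-diluted, where $L$ depends only on $\omega$, the depth and the number of heads.*

The proof is in Appendix A.1. The constant does not depend on the width, the context length, $K$ or $M$.

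**The unmasked law.** Let $P$ be the law on $[M]^K$ obtained by taking each softmax over the whole catalog. Its transition probabilities lie in $[e^{-2L}/M,\,e^{2L}/M]$. Appendix A.1 shows that every $\sigma$ without repetitions satisfies
$$P(\sigma)\le\mu(\sigma)\le D\,P(\sigma),\qquad D=\exp(e^{2L}K^2/M).\tag{1}$$

**What the quotient gains.** Give half the items color $c(a)=1$ and half color $-1$, and take $K$ even and $M\ge K^2$. At position $t$, let $\pi$ and $\beta$ have logits $\log(1\pm(-1)^tc(a)/2)$ with opposite signs. Both policies are $1$-diluted. Swapping adjacent pairs exchanges their unmasked laws, so $W=O(1)$ by (1). The ordered likelihood ratio has second moment $\Theta((7/3)^K)$.

## 3 Method

We first cover the policy by Markov chains and then condition each chain on the slate. Throughout, $C$ denotes a constant that depends only on $L$ and may change from line to line.

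### 3.1 Frozen chains

For $y\in[M]^K$, define the kernels
$$A^y_1(\cdot,a)=P(a\mid\emptyset),\qquad A^y_t(b,a)=P(a\mid y_1,\dots,y_{t-2},b)\quad(t\ge2).$$
The *frozen chain* of $y$ is the Markov law
$$Q_y(w)=\prod_{t=1}^K A_t^y(w_{t-1},w_t),\qquad w\in[M]^K.$$
It reacts to its own last item and takes the earlier history from $y$. Note that $Q_y(y)=P(y)$.

**Proposition 2 (Twin bound).** *Let the policy be $L$-diluted. Draw $Y\sim P$ and then $X\sim Q_Y$. For every $u\ge1+\log K$, with probability at least $1-e^{-u}$,*
$$Q_Y(X)\le e^{Cu}P(X)\qquad\text{and}\qquad P(Y)\le e^{Cu}Q_X(Y).$$

The proof is in Appendix A.3. The first inequality says that an independent rollout has an inverse-polynomial chance of resembling the twin $X$. The second says that the frozen chain of such a rollout covers $Y$.

A step-by-step comparison of $X$ and $Y$ would accumulate the amplification of early fluctuations. The proof instead cuts the two sequences into blocks and hides which is which in each block. It shows that only $O(u)$ nats about these labels leak, and then uses symmetry.

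### 3.2 Ordering a slate under a chain

Write $Q(S)=\sum_{\sigma\in\mathrm{perm}(S)}Q(\sigma)$. Even for a Markov chain, this is a sum over Hamiltonian paths with position-dependent weights.

**Proposition 3 (Ordering sampler).** *Let $|S|=K$ and $Q(\sigma)=\prod_tA_t(\sigma_{t-1},\sigma_t)$, where all kernel entries are positive and within a factor $\Lambda$ of one another. There is a distribution $q(\cdot\mid S)$ on $\mathrm{perm}(S)$ that can be sampled and evaluated in time polynomial in $K$, with*
$$q(\sigma\mid S)\ge K^{-C_\Lambda}\,\frac{Q(\sigma)}{Q(S)}\qquad\text{for every }\sigma\in\mathrm{perm}(S).$$

The proof is in Appendix A.4. At each step, the sampler rescales the remaining items so that a chain allowing repetitions visits each once in expectation. It then takes the first step of that chain. Frozen chains satisfy the hypothesis with $\Lambda=e^{4L}$.

### 3.3 Propensities and quotient weights

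> **Algorithm 1: Frozen-chain estimate of $\mu(S)$**
>
> 1. Draw independent rollouts $X^1,\dots,X^{n_1}\sim P$.
> 2. Query the kernels of each $Q_{X^j}$ on $S$. Let $q_j$ be its ordering sampler.
> 3. Draw $\sigma^1,\dots,\sigma^{n_2}$ independently from $\bar q=n_1^{-1}\sum_jq_j(\cdot\mid S)$.
> 4. Return $\widehat\mu(S)=n_2^{-1}\sum_k\mu(\sigma^k)/\bar q(\sigma^k)$.

**Theorem 4 (Polynomial-time propensities).** *For every $L$ there is a constant $C$ with the following property. Given $0<\varepsilon<1$, one can choose $n_1,n_2$ so that, for every $L$-diluted policy,*
$$\mathbb E\,\widehat\mu(S)=\mu(S)\ \text{ for all }S,\qquad \mathbb E_{S\sim\mu}\,\mathbb E\left|\frac{\widehat\mu(S)}{\mu(S)}-1\right|\le\varepsilon .$$
*The algorithm makes at most $T=(Ke^{K^2/M}/\varepsilon)^C$ queries and uses $O(MT)$ other operations.*

The proof is in Appendix A.5. When $M\ge K^2/\log K$, the query bound is polynomial in $K$ and $1/\varepsilon$ and independent of $M$. For fixed $\varepsilon$, it is $2^{o(K)}$ whenever $M/K\to\infty$.

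**Using the logged order.** A ratio of unbiased estimates is generally biased, but the logged order corrects this. Let $\widetilde\beta(S)$ be the output of Algorithm 1 for $\beta$ when $\sigma^1$ is replaced by the logged order. Compute $\widehat\pi(S)$ independently, and use fresh randomness for each record. Define
$$\widehat W=\frac{\widehat\pi(S)}{\widetilde\beta(S)},\qquad \widehat V=\frac1N\sum_{i=1}^N\widehat W_iR_i .$$

**Theorem 5 (Polynomial-time quotient weighting).** *Suppose $\beta$ and $\pi$ are $L$-diluted in every context. Let $N\ge2$ and $\varepsilon=N^{-2}$. Then $\mathbb E[\widehat W\mid x,S]=W(x,S)$, the estimator $\widehat V$ is unbiased, and*
$$\mathbb E\big|\widehat V-\widehat V_{\rm FF}\big|\le\frac{3\sqrt{\mathbb E_\beta W^2}}{N}.$$
*If $M\ge K^2/\log K$, the running time is polynomial in $N$, $K$ and $M$.*

The proof is in Appendix A.6. In particular,
$$\mathbb E|\widehat V-V(\pi)|\le\sqrt{\mathbb E_\beta W^2}\,\big(N^{-1/2}+3N^{-1}\big).$$
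Disagreement between the policies about the generation order does not enter this bound.

### 3.4 Lower bounds

The first bound shows that averaging over $S\sim\mu$ in Theorem 4 is essential.

**Theorem 6 (Worst-case slates).** *Let $M=K^2$ and $S=[K]$. Suppose a randomized algorithm approximates $\mu(S)$ within a factor $2^{K/3}$, with probability at least $2/3$, for every set-sufficient $400$-diluted policy. Then it makes $\Omega(e^{K/128})$ queries.*

The second applies to every value estimator, whether or not it computes propensities.

**Theorem 7 (The dilution threshold).** *Let $K$ be large and let $m$ be an integer with $\log K\le m\le K^{1/10}$. There is a family of OPE instances with $M=2mK^3$, $|\ell|\le1$ and $W\le3$, in which replacing any one entry of a list changes each logit by $O(m^4\log K/K)$.*

*Suppose an estimator uses $N\ge1$ logged records and $N_q\ge1$ queries, and has error below $1/3$ with probability at least $2/3$ on every instance of this family. Then*
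$$N\,N_q\ge2^m/12 .$$

The proofs are in Appendices A.7 and A.8. Exact forward-flow weighting solves the instances of Theorem 7 with $O(1)$ records, so their difficulty is computational. Taking $m=\lceil\log^2K\rceil$ rules out polynomial cost at influence $O(\log^9K/K)$. At influence $K^{-\alpha}$, for any fixed $\alpha<1$, the cost is $\exp(K^{\Omega(1)})$.

## 4 Related work

**Marginalized weights and unordered likelihoods.** Conditional and marginalized importance sampling identify which part of a likelihood ratio can be averaged out (Rowland et al., 2020; Saito and Joachims, 2022). Xie et al. (2026) is the closest work and the source of the problem. Kool et al. (2020) compute unordered probabilities for fixed scores. For history-dependent models, Gotovos et al. (2021) sample orders by MCMC, and Lin et al. (2026) marginalize exactly over a short prefix tree. Ivanov et al. (2026) and Deng and Thrun (2026) study likelihood bounds and order-averaged scores for any-order models. We know of no earlier polynomial-time relative-error guarantee for the unordered propensities of transformers.

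**Sources of the techniques.**

- Hahn (2020) proved $1/t$ sensitivity for soft attention. Proposition 1 is a causal version of his argument.
- Proposition 3 adapts the scaling induction of Barvinok and Samorodnitsky (2011) from hypergraph matchings to chains.
- The twin is a Markov analogue of a decoupled tangent sequence (Kwapień and Woyczyński, 1992).
- Its analysis uses splitting (Nummelin, 1978), hidden labels (Steinke and Zakynthinou, 2020), and the principle that stability limits information leakage (Rogers et al., 2016).
- Covering a weakly dependent law by simple laws is related to mean-field decompositions (Eldan and Gross, 2017; Austin, 2018). Those results control transport distance, whereas a slate is an exponentially rare event and needs likelihood-ratio bounds.
- Appendix A.5 uses the truncation argument of Chatterjee and Diaconis (2018). Appendix A.6 uses the standard device of retaining one posterior sample (Andrieu et al., 2010). Appendix A.7 hides a partition as in Feige et al. (2011).

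## 5 Conclusion

For bounded causal transformers on large catalogs, the generation order can be marginalized in polynomial time without changing the policy. The resulting value estimator is unbiased and has the accuracy of exact quotient weighting. In the query model, tractability depends on how strongly one earlier pick can move the logits, and the rate supplied by softmax attention is the threshold up to logarithmic factors. Candidate pools of size $O(K)$ and the optimal degree of the polynomial remain open.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1 and of (1)

Here constants depend on $\omega$, the depth and the number of heads. Let the context have $n_0$ tokens, and replace the token at position $p=n_0+i$. Let $\delta_l(j)$ be the norm of the change in token $j$ after $l$ layers. It is zero for $j<p$ and at most $2\omega$ for $j=p$. Also $\delta_0(j)=0$ for $j>p$.

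Every attention weight at position $j$ is at most $e^{2\omega}/j$. The derivative of a head output with respect to score $k$ is weight $k$ times a vector of norm at most $2\omega$. Hence, for $j>p$,
$$\delta_{l+1}(j)\le C\Big(\delta_l(j)+\frac1j\sum_{k=p}^j\delta_l(k)\Big).$$
Since $\sum_{p<k\le j}1/k\le\log(j/p)$, induction gives
$$\delta_l(j)\le C_l\,\frac{(1+\log(j/p))^l}{j}\qquad(j>p).$$
At $j=n_0+t$ we have $j\ge t$ and $j/p\le t/i$. The logits therefore change by at most $C(t/i)^{1/4}/t=Cb_{it}$. ∎

For (1), masking $t$ items multiplies the next-item probability by a factor between $1$ and
$$1+\frac{e^{2L}t}{M-t}\le\Big(\frac M{M-t}\Big)^{e^{2L}}.$$
Moreover,
$$\sum_{t<K}\log\frac M{M-t}\le-M\int_0^{K/M}\log(1-s)\,ds\le \frac{K^2}M.\qquad∎$$

### A.2 A vector martingale bound

The following is a standard consequence of the method of mixtures (de la Peña et al., 2009).

**Lemma 8.** *Let $Z_1,Z_2,\dots$ be finitely many vector martingale differences with $|Z_j(i)|\le B_{ij}$ for a deterministic matrix $B$. With probability at least $1-e^{-u}$,*
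$$\Big\|\sum_jZ_j\Big\|^2\le4\|B\|_F^2+8u\|B\|_{\rm op}^2.$$

*Proof.* Assume $B\ne0$. Put $Z=\sum_jZ_j$ and $\Sigma=\sum_j(Z_jZ_j^\top+\mathbb E_{j-1}Z_jZ_j^\top)$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives
$$\mathbb E\exp\big(g^\top Z-g^\top\Sigma g/2\big)\le1\qquad\text{for every }g.$$
The entrywise bound gives $\operatorname{tr}\Sigma\le2\|B\|_F^2$ and $\|\Sigma\|_{\rm op}\le2\|B\|_{\rm op}^2=:1/s$.

Averaging the exponential over $g\sim N(0,sI)$ yields
$$\det(I+s\Sigma)^{-1/2}\exp\Big(\tfrac s2Z^\top(I+s\Sigma)^{-1}Z\Big)\ge\exp\Big(\tfrac s4\|Z\|^2-s\|B\|_F^2\Big).$$
The left side has mean at most one, so Markov's inequality completes the proof. ∎

### A.3 Proof of Proposition 2

By dilution, changing $y_i$ changes each $\log A_t^y(b,a)$ by at most $4Lb_{it}$.

**Step 1: blocks and hidden labels.** Given the past, $(Y_t,X_t)$ has law
$$A^Y_t(Y_{t-1},\cdot)\otimes A^Y_t(X_{t-1},\cdot).$$
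Every entry of this law is at least $2\kappa/M^2$, where $\kappa=e^{-4L}/2$. We may therefore generate the pair as follows. Independently mark each $t\ge2$ with probability $\kappa$. At a marked step, draw uniformly from $[M]^2$. At an unmarked step $t\ge2$, move from $(b,b')$ to $(a,a')$ with probability
$$\frac{A^Y_t(b,a)A^Y_t(b',a')-\kappa/M^2}{1-\kappa}.\tag{2}$$

Cut $[K]$ into blocks that start at $1$ and at the marked steps. Give each block $J$ an independent uniform sign $\xi_J$. For $t\in J$, let $I_t=(Y_t,X_t)$ if $\xi_J=1$, and $I_t=(X_t,Y_t)$ otherwise. Given the marks, we can write
$$Y=Y(I,\xi),\qquad X=Y(I,-\xi).$$

Condition on the marks and signs. At a block start, $I_t$ has a fixed law. Elsewhere it follows (2) with $(b,b')=I_{t-1}$, so the signs enter only through the superscript $Y$.

Let $i_J$ be the first position of $J$, and set $B_{Jt}=|J|\,b_{i_Jt}$. Flipping $\xi_J$ with $I$ fixed changes $\log A_t^Y$ and $\log A_t^X$ by at most $CB_{Jt}$. The same holds for the logarithm of (2), because the subtracted term is at most half the product.

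**Step 2: discarding excess long blocks.** A block has *scale* $r$ if $2^r\le i_J<2^{r+1}$. If more than $C_02^r/k^4$ blocks have scale $r$ and length $k$, call all of them *discarded*. Let $n_*$ be the total discarded length.

Put $p_k=e^{\kappa k/2}(1-\kappa)^{k-1}$ and $C_0=2e\sum_kk^4p_k<\infty$. Specified disjoint intervals are all blocks with probability at most $\prod_J(1-\kappa)^{|J|-1}$. Summing over the possible discarded families gives
$$\mathbb Ee^{\kappa n_*/2}\le\prod_{r,k}\Big(1+\sum_{n>C_02^r/k^4}\binom{2^r}{n}p_k^n\Big)\le\prod_{r,k}\Big(1+\sum_{n\ge1}\Big(\frac{ek^4p_k}{C_0}\Big)^n\Big)\le e^{1+\log_2K}.$$
Thus $n_*\le Cu$ except with probability $e^{-u}$. Fix marks with this property for Steps 3 and 4.

Let $B$ be the matrix $(B_{Jt})$ restricted to retained blocks. The retained blocks of scale $r$ satisfy $\sum_J|J|^2\le2C_02^r$. Consider the submatrix with these rows and with columns $2^s\le t<2^{s+1}$. It vanishes if $s<r$, and otherwise has squared Frobenius norm at most
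$$2C_02^r\cdot2^{-r/2}\cdot2^s\cdot2^{-3s/2}=2C_02^{-(s-r)/2}.$$
Submatrices with a common value of $s-r$ occupy disjoint rows and columns. Summing over $s-r$ gives
$$\|B\|_{\rm op}\le C,\qquad\|B\|_F^2\le Cu.\tag{3}$$

**Step 3: little information about the signs leaks.** Let $\rho(\xi)=\Pr(I\mid\xi)/\Pr(I)$ be the posterior density of the signs relative to the uniform law. Write $\xi^J$ for $\xi$ with sign $J$ flipped, and set
$$\Delta_J=\log\frac{\rho(\xi)}{\rho(\xi^J)},\qquad \mathcal E=\sum_J\min(1,\Delta_J^2).$$

Given $\xi$, the variable $\Delta_J$ is a sum over $t$ of one-step log-likelihood ratios bounded by $CB_{Jt}$. The exponential of the negative of each term has conditional mean one. By Jensen's inequality and Hoeffding's lemma, the term itself has conditional mean in $[0,CB_{Jt}^2]$.

Over retained blocks, the vector of accumulated conditional means has squared norm at most
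$$C\sum_J\Big(\sum_tB_{Jt}^2\Big)^2\le C\|B\|_{\rm op}^2\|B\|_F^2\le Cu.$$
Lemma 8 and (3) bound the centered part. Discarded blocks contribute at most $n_*$ to $\mathcal E$. Hence
$$\Pr(\mathcal E>v)\le e^{-2u}\quad\text{for some }v=Cu\ge1.\tag{4}$$

We now use the logarithmic Sobolev inequality on the uniform cube (Gross, 1975). With $\operatorname{Ent}(F)=\mathbb EF\log F-\mathbb EF\log\mathbb EF$, it states that
$$\operatorname{Ent}(f^2)\le\sum_J\mathbb E\big(f(\xi)-f(\xi^J)\big)_+^2.$$
For fixed $I$ and $\tau>0$, apply it to $f=(\sqrt\rho-e^{\tau/2})_+$. Three facts bound the two sides:

- The support of $f$ has uniform measure at most $e^{-\tau}$, so $\operatorname{Ent}(f^2)\ge\tau\,\mathbb Ef^2$.
- We have $f^2\ge\rho/3$ wherever $\rho>e^{\tau+2}$.
- We have $(f(\xi)-f(\xi^J))_+^2\le\rho(\xi)\,\mathbf 1\{\rho(\xi)>e^\tau\}\min(1,\Delta_J^2)$.

Average over $I$, and write $p(\tau)=\Pr(\rho>e^\tau)$ under the true joint law. Using (4) and $\mathcal E\le K\le e^u$, we obtain
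$$\frac\tau3\,p(\tau+2)\le v\,p(\tau)+e^{-u}.$$
For $\tau\ge6v$, this gives $p(\tau+2)\le(p(\tau)+e^{-u})/2$. After $\lceil2u\rceil$ iterations,
$$\Pr(\rho>e^{\tau_*})\le2e^{-u}\quad\text{for some }\tau_*\le Cu.\tag{5}$$

**Step 4: the two families of kernels are close.** Let $d(I,\xi)$ be the vector with coordinates
$$M^{-1/2}\log\frac{A_t^Y(b,a)}{A_t^X(b,a)},$$
indexed by $t\ge2$, the two entries $b$ of $I_{t-1}$, and $a\in[M]$. Negating all signs exchanges $X$ and $Y$, so $d$ is odd in $\xi$.

Let $\bar d$ be the average of $d$ over the discarded signs. These signs affect at most $n_*$ positions, and the sum of $b_{it}$ over any $n_*$ positions is at most $\frac43(\min(n_*,t)/t)^{3/4}$. Therefore
$$\|d-\bar d\|^2\le C\sum_t\big(\min(n_*,t)/t\big)^{3/2}\le Cn_* .$$

Suppose first that the signs are uniform and independent of $I$, and fix $I$. The vector $\bar d$ is odd, so it has mean zero. Revealing the retained signs one at a time gives martingale differences bounded coordinatewise by $CM^{-1/2}B_{Jt}$. Each $t$ indexes $2M$ coordinates, so this bounding matrix also satisfies (3). Lemma 8 shows that $\|d\|^2\le Cu$ except with probability $e^{-\tau_*-u}$.

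The true joint law has density $\rho$ relative to this independent law. By (5), the same bound fails under the true law with probability at most $3e^{-u}$. Including the exceptional marks from Step 2,
$$\Pr(\|d\|^2>Cu)\le4e^{-u}.$$

**Step 5: likelihood ratios.** Return to the natural filtration of $(X,Y)$, without marks or signs. Write $\|d\|^2=\sum_ts_t^2$, where $s_t^2$ collects the coordinates with index $t$. It is determined by $(X,Y)$ before step $t$.

Each of $Q_Y(X)/P(X)$ and $P(Y)/Q_X(Y)$ is a product of factors $A_t^Y(b,a)/A_t^X(b,a)$. In each factor $b\in\{X_{t-1},Y_{t-1}\}$, and $a$ is drawn from $A_t^Y(b,\cdot)$. The factor at $t=1$ equals one. All kernel entries are comparable to $1/M$, so each later factor has conditional mean
$$1+\chi^2\big(A_t^Y(b,\cdot)\,\|\,A_t^X(b,\cdot)\big)\le e^{Cs_t^2}.$$
Each product, divided by $e^{C\|d\|^2}$, thus has mean at most one. By Markov's inequality and Step 4, both products are at most $e^{Cu}$ except with probability $6e^{-u}$. Replacing $u$ by $3u$ finishes the proof. ∎

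### A.4 Proof of Proposition 3

Constants in this proof depend only on $\Lambda$. A state consists of the last item $b$ and the remaining set $U$. Put $n=|U|$ and $t=K-n+1$. For $\theta\in\mathbb R^U$, with $w_0=b$, define
$$G(\theta)=\log\sum_{w\in U^n}\prod_{j=1}^nA_{t+j-1}(w_{j-1},w_j)e^{\theta(w_j)}-\sum_{a\in U}\theta(a).$$
Let $\mathbb P_\theta$ be the law on $U^n$ proportional to the summands, and let $\nu_a$ count the occurrences of $a$. Then $\nabla G=\mathbb E_\theta\nu-\mathbf 1$ and $\nabla^2G=\operatorname{Cov}_\theta(\nu)$.

The function $G$ is invariant under adding constants to $\theta$. Constant words show that it is coercive modulo constants, so it has a minimizer. Set
$$\Phi(b,U)=e^{\min G},\qquad\Phi(b,\emptyset)=1.$$
The sampler picks $a$ with probability $\mathbb P_\theta(w_1=a)$ at a minimizer $\theta$, and moves to the state $(a,U\setminus\{a\})$.

**Bounded scalings and strong convexity.** Given all other sites, the odds of letter $a$ against letter $c$ at one site are within a factor $\Lambda^2$ of $e^{\theta(a)-\theta(c)}$. A minimizer has $\mathbb E_\theta\nu=\mathbf 1$, so it belongs to the convex set
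$$\Theta=\{\theta:\max\theta-\min\theta\le2\log\Lambda\}.$$
Throughout $\Theta$,
$$\frac{\Lambda^{-4}}n\le\mathbb P_\theta(w_j=a\mid\text{all other sites})\le\frac{\Lambda^4}n.\tag{6}$$
The odd sites are independent given the even sites. For $v\perp\mathbf 1$ and $\theta\in\Theta$, it follows that
$$v^\top\nabla^2G\,v=\operatorname{Var}_\theta\Big(\sum_jv(w_j)\Big)\ge\tfrac12\Lambda^{-4}\|v\|^2.\tag{7}$$

**Removing one item.** Let $n\ge2$, let $\theta$ be a minimizer, and fix $a\in U$. Put $\mathbb P_0=\mathbb P_\theta$. For $1\le j\le n$, let $\mathbb P_j$ be $\mathbb P_0$ conditioned on $w_1=a$ and $w_2,\dots,w_j\ne a$.

Each $\mathbb P_j$ is a Markov chain. By (6), its forward and backward transition probabilities into any site $k\ge2$ are at most $C/n$. They are at least $1/(Cn)$ at every letter other than $a$. Each such transition therefore contracts total variation by a constant $\gamma\in(0,1)$.

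Apply the contraction to all but the last transition, and the upper bound to the last. This shows that conditioning on the letter at site $i$ changes the probability of any letter at another site $k\ge2$ by at most $C\gamma^{|k-i|}/n$. In particular, passing from $\mathbb P_0$ to $\mathbb P_1$ changes it by at most $C\gamma^k/n$.

For $j\ge2$, put $p_j=\mathbb P_{j-1}(w_j=a)$. By (6), $p_j\le C/n$ and $1-p_j\ge\Lambda^{-4}/2$. Also,
$$\mathbb P_j-\mathbb P_{j-1}=\frac{p_j}{1-p_j}\big(\mathbb P_{j-1}-\mathbb P_{j-1}(\cdot\mid w_j=a)\big).$$
This step changes the probability of $w_k=c$ by at most $C\gamma^{|k-j|}/n^2$, unless $(k,c)=(j,a)$. Summing the changes gives, for $k\ge2$,
$$|\mathbb P_j(w_k=c)-\mathbb P_0(w_k=c)|\le C\Big(\frac{\gamma^k}n+\frac1{n^2}\Big)\quad\text{if }c\ne a\text{ or }k>j.$$
Now sum over $k$, using $\mathbb E_0\nu=\mathbf 1$ and $\mathbb P_0(w_1=c)=O(1/n)$. We obtain
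$$\mathbb P_0(\nu_a=1\mid w_1=a)=\prod_{j=2}^n(1-p_j)=e^{-1+O(1/n)},\qquad\mathbb E_n\nu_c=1+O(1/n)\quad(c\ne a).\tag{8}$$

Let $G'$ be the function for the next state, and let $\theta'$ be the restriction of $\theta$ to $U\setminus\{a\}$. The corresponding law is that of $(w_2,\dots,w_n)$ under $\mathbb P_n$. Thus (8) gives $\|\nabla G'(\theta')\|^2=O(1/n)$, and (7) gives $G'(\theta')-\min G'=O(1/n)$.

Directly from the definitions,
$$\mathbb P_0(w_1=a,\ \nu_a=1)=\frac{A_t(b,a)\,e^{G'(\theta')}}{\Phi(b,U)}.$$
Combining these facts,
$$\frac{A_t(b,a)\,\Phi(a,U\setminus\{a\})}{\Phi(b,U)}=\mathbb P_0(w_1=a)\,e^{-1+O(1/n)}.$$
This also holds trivially when $n=1$.

**Telescoping.** Multiplying along an ordering gives
$$Q(\sigma)=q(\sigma\mid S)\,\Phi(\cdot,S)\,e^{-K+O(\log K)}.$$
The ratio $Q/q$ therefore varies by a factor at most $K^C$ over all orderings. Its mean under $q$ is $Q(S)$, which proves the claimed inequality.

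**Computation.** The forward–backward recursion evaluates $\nabla G$ in $O(K^3)$ operations. The box $[0,2\log\Lambda]^U$ lies in $\Theta$ and contains a minimizer, and $\|\nabla^2G\|_{\rm op}\le K^2$. By (7), projected gradient descent comes within $K^{-2}$ of a minimizer, modulo constants, in polynomially many steps.

Using these deterministic approximations changes each $q(\sigma\mid S)$ by at most a constant factor. The resulting distribution can be sampled and evaluated exactly. ∎

### A.5 Proof of Theorem 4

The proposal $\bar q$ is positive on $\mathrm{perm}(S)$, so the estimate is unbiased for every choice of rollouts.

Put $\delta=\varepsilon/9$ and $u=1+\log(KD/\delta)$. Let $H=e^{Cu}$ be the bound in Proposition 2, and define
$$\mathcal G_y=\{w:\ Q_y(w)\le HP(w),\ \ P(y)\le HQ_w(y)\}.$$
By Proposition 2 and Markov's inequality, the set of $y$ with $Q_y(\mathcal G_y)<1/2$ has $P$-probability at most $2e^{-u}$. By (1), its $\mu$-probability is at most $2\delta$. Every other $y$ satisfies $P(\mathcal G_y)\ge1/(2H)$.

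Take $n_1=\lceil2H/\delta\rceil$. Draw $\sigma\sim\mu$ independently of the rollouts, and let $S$ be its set. Except with probability $3\delta$, some $X^j$ lies in $\mathcal G_\sigma$, and then $\mu(\sigma)\le DH\,Q_{X^j}(\sigma)$. Proposition 3 gives
$$Z(\sigma):=\frac{\mu(\sigma)}{\bar q(\sigma)\,\mu(S)}\le n_1K^CDH\,\frac{\sum_jQ_{X^j}(S)}{\mu(S)}.$$
The last fraction has mean at most $n_1$, because $\sum_SQ_{X^j}(S)\le1$. Hence
$$\Pr_{\sigma\sim\mu}(Z>H')\le4\delta,\qquad H'=n_1^2K^CDH/\delta.$$

Now fix $S$ and the rollouts. Under $\bar q$, the variable $Z$ has mean one, and $Z\mathbf 1\{Z\le H'\}$ has variance at most $H'$. The remainder $Z\mathbf 1\{Z>H'\}$ has mean $\mu(Z>H'\mid S)$. Therefore
$$\mathbb E\left|\frac{\widehat\mu(S)}{\mu(S)}-1\right|\le\sqrt{H'/n_2}+2\mu(Z>H'\mid S).$$
Take $n_2=\lceil H'/\delta^2\rceil$ and average over $S\sim\mu$ and the rollouts. The result is at most $9\delta=\varepsilon$.

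The algorithm makes $O(n_1K^2+n_2K)$ queries, each followed by a softmax costing $O(M)$. It uses $n_1n_2\,\mathrm{poly}(K)$ further operations. Both $n_1$ and $n_2$ are at most $(KD/\varepsilon)^C$. ∎

### A.6 Proof of Theorem 5

Fix $x$, $S$ and the rollouts for $\beta$. The logged order has law $\beta(\cdot\mid S)$, whose density relative to $\bar q$ is the variable $Z$ of Appendix A.5. By symmetry among the $n_2$ draws, every nonnegative function $F$ satisfies
$$\mathbb EF(\widetilde\beta)=\mathbb E\big[Z(\sigma^1)F(\widehat\beta)\big]=\mathbb E\Big[\frac{\widehat\beta}{\beta(S)}F(\widehat\beta)\Big].$$
Let $e_\mu(x,S)=\mathbb E|\widehat\mu/\mu(S)-1|$, which is at most $2$. Averaging over the rollouts, we get
$$\mathbb E\big[\beta(S)/\widetilde\beta\big]=1,\qquad\mathbb E\big|\beta(S)/\widetilde\beta-1\big|=e_\beta(x,S).$$
Independence of $\widehat\pi$ gives $\mathbb E[\widehat W\mid x,S]=W$. Since $\mathbb E[R\mid x,\sigma]=r(x,S)$, the estimator $\widehat V$ is unbiased.

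For $b\ge0$ we have $|ab-1|\le|a-1|b+|b-1|$. Using this, Cauchy–Schwarz and Theorem 4,
$$\mathbb E|\widehat W-W|\le\mathbb E_\beta\big[W(e_\pi+e_\beta)\big]\le\varepsilon+\sqrt{2\varepsilon\,\mathbb E_\beta W^2}.$$
The claim follows from $\varepsilon=N^{-2}$, $R\in[0,1]$ and $\mathbb E_\beta W^2\ge1$. ∎

### A.7 Proof of Theorem 6

Let $\mu_0$ have all logits zero. For uniform signs $\xi\in\{\pm1\}^S$, let $\mu_\xi$ give items outside $S$ logit zero, and items in $S$ logit
$$f(h)=\frac{200}K\Big(\sum_{b\in S\cap h}\xi_b-\frac K8\Big)_+.$$
Both policies are set-sufficient and $400$-diluted. By Hoeffding's inequality, their answers to a fixed query differ with probability at most $e^{-K/128}$.

Along an ordering of $S$, after $t$ picks, the ratio of their next-item probabilities is
$$\frac{M-t}{K-t+(M-K)e^{-f(h)}}\ge1.$$
With probability $1-o(1)$, at least $K/3$ signs are positive. At least a fraction $2^{-K}$ of the orderings list all positive items first. On these orderings, $f\ge25$ for $K/4\le t\le K/3$. For large $K$ there are at least $K/13$ such steps, each with ratio at least $2^{35}$. Thus
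$$\mu_\xi(S)\ge2^{35K/13-K}\mu_0(S)\ge2^K\mu_0(S).$$

The algorithm therefore distinguishes $\mu_0$ from a random $\mu_\xi$ with advantage $1/3-o(1)$. Coupling the two runs until the first differing answer bounds this advantage by $e^{-K/128}$ times the number of queries. ∎

### A.8 Proof of Theorem 7

The policies amplify noise into a seed that is stored only in the order. They then write a function of that seed into the set.

**Policies.** Give each item a class in $[m]$ and a color $c(a)\in\{\pm1\}$, with all combinations equally frequent. Let $r=\lceil\log_2K\rceil$, and let $n$ be the largest even integer at most $K/(m(r+2))$. For large $K$ we have $n\ge m^8$.

Divide the positions into consecutive segments of length $n$. First come seed segments $(j,0),\dots,(j,r)$ for each $j\in[m]$. Then come $m$ output segments. Leftover positions have zero logits.

Put $\eta=8m^3/n$ and
$$s_{j,k}=\sum_{t\in(j,k)}(-1)^tc(\sigma_t).$$
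Let $\theta_{j,k}$ be $\eta s_{j,k}$ clipped to $[-1,1]$, and set $\theta_{j,-1}=0$. At position $t$ of segment $(j,k)$, the logit of $a$ is
$$\log\big(1+\tfrac12(-1)^tc(a)\,\theta_{j,k-1}\big).$$
Let $z_j=\operatorname{sign}\theta_{j,r}$, with $\operatorname{sign}0=1$, and let $\alpha=\min_j|\theta_{j,r}|$. In output segment $j$, the logit of $a$ is
$$\log\big(1+\tfrac12\alpha\,g(z)_j\,c(a)\,\mathbf 1\{a\text{ has class }j\}\big).$$
For $\beta$, take $g(z)=z$. For $\pi$, take $g(z)=f(1,z_2,\dots,z_m)$, where $f$ is a secret bijection of $\{\pm1\}^m$. Each query can be answered with at most one evaluation of $f$.

Replacing one entry changes at most one $\theta_{j,k}$, by at most $2\eta$. If this changes $z$, both values of $\alpha$ are at most $2\eta$. Every logit therefore changes by at most $4\eta=O(m^4\log K/K)$.

**Bounded weights.** Here $D=1+o(1)$ in (1), so we may work with the unmasked laws, whose normalizers all equal $M$. Swapping adjacent pairs in all seed segments of index $j$ negates every $s_{j,k}$. It preserves $\alpha$, the probability of the seed phase, and the multiset of items picked in that phase.

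Given this multiset and any value $\alpha>0$, the seed $z$ is therefore uniform. So $g(z)$ is uniform on the cube under $\beta$, and on half the cube under $\pi$. When $\alpha=0$, the policies agree. Hence $W\le2D\le3$.

**The set reveals $g(z)$.** With probability $1-O(1/m)$, all $|s_{j,0}|$ are at least $\sqrt n/m^2$. By Hoeffding's inequality, with probability $1-o(1)$ every later $s_{j,k}$ is within $m\sqrt n$ of its conditional mean $n\theta_{j,k-1}/2$. On these events, induction gives
$$|s_{j,k}|\ge\min\big(n/4,\ 2|s_{j,k-1}|\big).$$
Thus $|s_{j,r}|\ge n/4$ for all $j$, and $\alpha=1$.

Let $\widehat g_j(S)$ be the sign of the total color of the class-$j$ items in $S$. The conditional means contributed by seed positions cancel in pairs. Output segment $j$ contributes $n\alpha g(z)_j/(2m)$, and all other positions contribute zero. For large $K$ we have $n^2/(m^2K)\ge\sqrt K$. Azuma's inequality therefore gives $\widehat g(S)=g(z)$ with probability $1-o(1)$.

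**Indistinguishability.** In world 1, the reward is the indicator that $f^{-1}(\widehat g(S))$ has first coordinate $1$. In world 0, it is the complementary indicator. The values of $\pi$ in these worlds are $1-o(1)$ and $o(1)$.

Choose $f$ uniformly, and suppose $NN_q<2^m/12$. The logged orders are independent of $f$, and they determine at most $N$ strings $\widehat g(S_i)$. By the symmetry between the two half-cubes, the logged rewards have the same law in both worlds. Given the log, each of these strings has a preimage that is uniform on a half-cube.

Consider a reference run that answers each new evaluation of $f$ with a fresh uniform string outside the logged ones. It can be coupled with either world until an evaluation hits one of the preimages. A hit has probability at most $NN_q/2^{m-1}$.

The estimator's views in the two worlds are thus within total variation $4NN_q/2^m<1/3$. Success with probability $2/3$ in both would require distance at least $1/3$, a contradiction. ∎

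## B Limitations and scope

**Degree of the polynomial.** The exponent from our proof grows rapidly with $L$, and $L$ grows rapidly with the depth and norm bound. The theorems classify complexity and do not establish a speedup at small $K$. We report no experiments.

**Small candidate pools.** The factor $e^{K^2/M}$ comes only from comparing the masked and unmasked laws. We do not know whether it is necessary.

**Architectures.** Proposition 1 allows learned position embeddings and position-dependent attention scores. It excludes hard attention, sliding windows, unbounded positional biases and items represented by several tokens.

**Type of guarantee.** Theorem 5 bounds the mean absolute distance to exact forward-flow weighting. It does not bound the variance of the randomized weights. The lower bounds concern query access to logits, and do not address algorithms that inspect network parameters.
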